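# Nearly Tight Bounds on the Number of Iterations of 2 × 2 Bregman Co-clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Bregman co-clustering algorithm of Banerjee, Dhillon, Ghosh, Merugu and Modha is known to terminate because there are finitely many co-clusterings. We determine how far this argument can be improved for two row clusters, two column clusters and the uniform measure, when the algorithm runs until no label changes. For m × n matrices under squared Euclidean distance or I-divergence, the worst-case number of iterations depends on the statistics that are preserved. It is (i) O(mn) for row-cluster and column-cluster means, (ii) $2^{(1+o(1))m}$ for block means, with or without individual row and column means, provided n/m → ∞ and log n = o(m), and (iii) $(n/m)^{(1+o(1))m}$ for the richest scheme, provided m → ∞ and n/m → ∞. The lower bounds use entries of polynomial bit length and hold for all but an exponentially small fraction of the starts with equal-sized clusters. They extend to every divergence whose generator is smooth with positive second derivative on some interval. As a by-product, Lloyd's algorithm with two clusters can take $\Omega(n^{D-1})$ iterations on n points in any fixed dimension D, against the upper bound $O(n^D)$, and $2^{\Omega(n)}$ iterations when the dimension grows.

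## 1. INTRODUCTION

A co-clustering partitions the rows and the columns of a matrix so that the matrix can be approximately rebuilt from a few averages. Banerjee et al. [4, 5] placed many such methods in one framework. The user chooses a Bregman divergence and a constraint set $\mathcal C_1,\dots,\mathcal C_4$, which specifies the averages to be preserved. A single alternating algorithm then finds a local optimum. For squared Euclidean distance and I-divergence, an iteration takes time linear in the size of the matrix. For the number of iterations, the analysis gives only the number $k^ml^n$ of ways to put m rows into k clusters and n columns into l clusters.

There are reasons to hope for much better when k and l are small. The exponential lower bounds for k-means [3, 19] use a growing number of clusters. With k = l = 2 and block means, the model has only four parameters. Each step is then a 2-means step in the plane, where Lloyd's algorithm needs at most quadratically many iterations.

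We therefore ask: *(a) is the number of iterations polynomial when there are two clusters on each side?* and *(b) does it depend on which statistics are preserved?* Table 1 answers both questions.

**Table 1: Worst-case length of a run, for k = l = 2 and at most m rows and n ≥ m columns.**

| Constraints | Lower bound | Upper bound |
|---|---|---|
| $\mathcal C_1$ | not studied | $4mn$ |
| $\mathcal C_2,\mathcal C_3$ | $2^{(1-\varepsilon)m}$, for $m$ and $n/m$ large in terms of $\varepsilon$ | $2^mn^2$ |
| $\mathcal C_4$ | $\big(\frac{n}{16(m-3)}\big)^{m-3}$, for $m\ge4$ and even $n\ge16(m-3)$ | $2\big(\frac{2en}{m}\big)^m$ |

The upper bounds are simple counting arguments for the two standard divergences. Our main contribution is the lower bounds. They hold for all regular divergences, with the update rule made precise in Section 3.2. Under $\mathcal C_2$ and $\mathcal C_3$, a single run can visit $2^{(1-\varepsilon)m}$ of the $2^m$ row clusterings, so even the base of the exponential cannot be improved. The bound for $\mathcal C_4$ comes from a nearly optimal lower bound for ordinary 2-means, for which the best earlier bound we know of is linear [10].

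## 2. MOTIVATION

We first look at squared Euclidean distance. Label the clusters by ±1, so that a clustering is a sign vector, and call it *balanced* if its entries sum to zero. Signs of vectors are taken entrywise.

**Lemma 1** *(i) Suppose the columns of a matrix X sum to the zero vector, and γ is a balanced clustering of them. If $X^\top X\gamma$ has no zero entry, a step of Lloyd's algorithm replaces γ by $\operatorname{sign}(X^\top X\gamma)$.*

*(ii) Suppose all row sums and column sums of Z vanish, the row and column clusterings ρ, γ are balanced, and $\tau=\rho^\top Z\gamma\ne0$. If $Z\gamma$ has no zero entry, assigning each row to the cluster whose block means fit it best gives $\rho'=\operatorname{sign}(\tau)\operatorname{sign}(Z\gamma)$. Moreover $\rho'^\top Z\gamma\neq0$. The symmetric statement holds for columns.*

PROOF. (i) With n columns, the two centres are $\pm X\gamma/n$.

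(ii) Block (g, h) has sum $(\mathbf 1+g\rho)^\top Z(\mathbf 1+h\gamma)/4=gh\tau/4$, and hence mean $gh\tau/(mn)$. Up to a term independent of g, the squared error of row u in cluster g is $-2g\tau(Z\gamma)_u/(mn)$. Finally, $|\rho'^\top Z\gamma|=\|Z\gamma\|_1>0$. □

As long as the clusterings stay balanced, both algorithms are thus threshold networks with symmetric weights. General networks of this kind can take exponentially long to settle [8, 9], but we need more special ones. In (i) the weights must form a Gram matrix, and we want every added dimension to multiply the running time by an unbounded factor. In (ii) we want almost every row to contribute a full bit to a counter. In both cases balance must be kept exactly.

## 3. FORMULATION AND ANALYSIS

### 3.1 Preliminaries

For a strictly convex differentiable φ, let $d_\phi(a,b)=\phi(a)-\phi(b)-\phi'(b)(a-b)$ and $\psi=(\phi')^{-1}$. The two *standard* divergences are squared Euclidean distance, with $\phi(z)=z^2$, and I-divergence, with $\phi(z)=z\log z$ and positive data. We call φ **regular** if it is three times continuously differentiable, with $\phi''>0$, on some open interval. We fix a rational point $z_0$ in that interval. The standard divergences, the Itakura–Saito distance and the logistic loss are all regular.

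Let $Z=[z_{uv}]$ be an m × n matrix and let (U, V) be a uniformly random position. For $\rho\in\{\pm1\}^m$ and $\gamma\in\{\pm1\}^n$, put $\hat U=\rho(U)$ and $\hat V=\gamma(V)$. The constraint sets of [4] are

$$\mathcal C_1=\{\{\hat U\},\{\hat V\}\},\qquad \mathcal C_2=\{\{\hat U,\hat V\}\},$$
$$\mathcal C_3=\{\{\hat U,\hat V\},\{U\},\{V\}\},\qquad \mathcal C_4=\{\{U,\hat V\},\{\hat U,V\}\}.$$

The *minimum Bregman information solution* $\hat Z$ minimizes $E[\phi(Z')]$ subject to $E[Z'|C]=E[Z|C]$ for every C in the constraint set. We write $\|\cdot\|$ for the Euclidean or Frobenius norm.

### 3.2 The Algorithm

A **row step** computes $\hat Z$ and moves every row u to the cluster g that minimizes

$$\min_{\ell\in\mathcal L}\ \sum_v d_\phi\big(z_{uv},\ \psi(\phi'(\hat z_{u'v})+\ell_v)\big). \tag{3.1}$$

Here u′ is any row currently in cluster g. The space $\mathcal L$ represents the Lagrange multipliers that belong to a single row. It is {0} for $\mathcal C_1$ and $\mathcal C_2$, the constant vectors for $\mathcal C_3$, and the vectors constant on each column cluster for $\mathcal C_4$. Rows of $\phi'(\hat Z)$ in the same cluster differ by an element of $\mathcal L$, so the choice of u′ does not matter. A **column step** is symmetric.

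For $\mathcal C_1$ and $\mathcal C_2$, this is exactly the rule of [4]. For $\mathcal C_3$ and $\mathcal C_4$, the constraints are linearly dependent and the multipliers used in [4] are not unique. The minimum in (3.1) removes this ambiguity. For the standard divergences it gives the explicit updates of [4], as follows.

**Example 1 (Squared Euclidean Distance)** Up to a term independent of h, column v has cost $\sum_u d_\phi(z_{uv},c_h(u))$ in cluster h. For $\mathcal C_1,\dots,\mathcal C_4$ respectively, $c_h(u)$ equals

$$E[Z|h],\quad E[Z|\rho(u),h],\quad E[Z|\rho(u),h]-E[Z|h],\quad E[Z|u,h]-E[Z|\rho(u),h].$$

We will use two consequences. First, if all row and column sums vanish, the steps for $\mathcal C_2$ and $\mathcal C_3$ coincide. Second, let $\Pi_\rho$ and $\Pi_\gamma$ be the projections that average within clusters. Under $\mathcal C_4$, a column step is a Lloyd step on the columns of $(I-\Pi_\rho)Z$, and a row step is a Lloyd step on the rows of $Z(I-\Pi_\gamma)$.

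**Example 2 (I-Divergence)** The same formula for the cost holds, with the two differences in $c_h(u)$ replaced by quotients.

An *iteration* is a row step followed by a column step. Ties go to cluster +1. A run stops when an iteration changes nothing or a cluster becomes empty. Neither ties nor empty clusters occur in our lower bounds.

The **length** T of a run is the number of distinct co-clusterings that occur at the ends of its iterations. The run has at least T iterations. For the standard divergences it has at most T + 1. Indeed, a step either lowers the objective or leaves it unchanged and moves only tied items to cluster +1 [4, Lemmas 5–7], so a co-clustering that has been left never recurs.

### 3.3 A Counting Bound

**Theorem 1** *For the standard divergences and 2 ≤ m ≤ n, every run on a matrix with at most m rows and n columns has length at most $4mn$ under $\mathcal C_1$, at most $2^mn^2$ under $\mathcal C_2$ or $\mathcal C_3$, and at most $2(2en/m)^m$ under $\mathcal C_4$.*

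PROOF. Halfspaces induce at most $2\sum_{i\le D}\binom{n-1}{i}$ labelings of n points in $\mathbb R^D$ [7]. By Examples 1 and 2, the difference between the two costs of a column is an affine function of that column, and the function is the same for all columns. The coefficient of $z_{uv}$ is $\phi'(c_{-1}(u))-\phi'(c_{+1}(u))$.

Under $\mathcal C_1$ this coefficient does not depend on u. So γ is obtained by thresholding the column sums, and likewise ρ by thresholding the row sums. This leaves at most 2m · 2n possibilities.

Under $\mathcal C_2$ and $\mathcal C_3$ the coefficient depends only on ρ(u). So γ is a halfspace labeling of a planar point set determined by ρ. There are at most $n^2$ such labelings for each of the $2^m$ choices of ρ.

Under $\mathcal C_4$, take D = m. There are at most $2(en/m)^m$ choices of γ and $2^m$ choices of ρ. □

### 3.4 A Transfer Lemma

A step has **margin** μ if the two costs of every item being assigned differ by at least μ. The next lemma reduces the lower bounds to the Euclidean case. The idea of shrinking an instance until the divergence is nearly quadratic was used for k-means by Manthey and Röglin [15]. Here we must also control $\hat Z$, which need not have a closed form.

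**Lemma 2 (Transfer Lemma)** *For every regular φ there is c > 0 with the following property. Suppose a squared Euclidean step on Z has margin μ > 0, and $0<\eta\le c\min(1/\|Z\|,\ \mu/\|Z\|^3)$. Then the step for $d_\phi$ on $z_0+\eta Z$, from the same co-clustering, has the same result. This holds for all four constraint sets and for one-sided clustering.*

PROOF. Translate so that $z_0=0$. Scaling φ and adding an affine function do not affect the algorithm, so assume $\phi(0)=\phi'(0)=0$ and $\phi''(0)=1$. Near zero,

$$\psi(t)=t+O(t^2),\qquad d_\phi(a,b)=\tfrac12(a-b)^2+O(|a|^3+|b|^3).$$

Let $\mathcal M$ be a subspace with orthogonal projection Π. Let z and w be vectors of norm at most a small δ, and put $\theta_0=w+\Pi(z-w)$. We have $\|\theta-\psi(\theta)\|=O(\|\theta\|^2)$, with a constant independent of the dimension. Hence the map

$$\theta\mapsto\theta_0+\Pi(\theta-\psi(\theta))$$

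sends the ball of radius δ about $\theta_0$ in $w+\mathcal M$ into itself. By Brouwer's theorem it has a fixed point $\theta^*$, which satisfies

$$\theta^*=\theta_0+O(\delta^2),\qquad \Pi(\psi(\theta^*)-z)=0. \tag{3.2}$$

The function $\theta\mapsto\sum_i d_\phi(z_i,\psi(\theta_i))$ is convex with gradient $\psi(\theta)-z$. So $\theta^*$ minimizes it over $w+\mathcal M$, and the minimum is

$$\tfrac12\operatorname{dist}(z,w+\mathcal M)^2+O(\delta^3). \tag{3.3}$$

Take $\delta=2\eta\|Z\|$. First let z = ηZ and w = 0, and let $\mathcal M$ be the span of the indicator matrices of the conditioning events. By (3.2), $\psi(\theta^*)$ satisfies the constraints. The gradient of $\sum\phi$ at this point is $\theta^*\in\mathcal M$, so it is the minimum Bregman information solution. Thus $\phi'(\hat Z)=\eta\Pi Z+O(\delta^2)$, where ΠZ is the Euclidean solution for Z.

Now apply (3.3) to (3.1), with $\mathcal M=\mathcal L$ and w a row of $\phi'(\hat Z)$. Every cost equals $\eta^2/2$ times the Euclidean cost for Z, plus $O(\delta^3)$. For one-sided clustering the centres are means, and the same estimate follows directly from the expansion of $d_\phi$. For small c the error is below $\eta^2\mu/4$, so every comparison is preserved. □

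### 3.5 Main Results

In the next three theorems φ is regular, and the data are rational with bit length polynomial in the dimensions of the instance. **Almost every** balanced γ means all but a fraction at most $4e^{-n/128}$ of the balanced vectors in $\{\pm1\}^n$.

**Theorem 2** *Let B ≥ 4 be even, $L=\binom{B}{B/2}$, q ≥ 1 and m = Bq + 2. For every even n ≥ 4Lq, there is an m × n matrix on which the run under $\mathcal C_2$ or $\mathcal C_3$ visits at least $(L/4)^q$ distinct row clusterings. This holds for every balanced initial ρ and almost every balanced initial γ.*

**Theorem 3** *Let d ≥ 1 and let n ≥ 16d be even. There are n points in $\mathbb R^{d+1}$ on which Lloyd's algorithm with two clusters and coordinatewise divergence $d_\phi$ takes at least $(n/(16d))^d$ iterations, from almost every balanced initial clustering.*

**Theorem 4** *Let d ≥ 1, m = d + 3, and let n ≥ 16d be even. There is an m × n matrix on which the run under $\mathcal C_4$ has length at least $(n/(16d))^d$. This holds for every initial ρ with two nonempty clusters and almost every balanced initial γ.*

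**Corollary 1** *For a standard divergence, let $W_i(m,n)$ be the greatest length of a run under $\mathcal C_i$ with at most m rows and n columns. As m → ∞:*

*(a) $W_2$ and $W_3$ are $2^{(1+o(1))m}$ if n/m → ∞ and log n = o(m);*

*(b) $W_4=(n/m)^{(1+o(1))m}$ if n/m → ∞;*

*(c) $W_i(m,m)=2^{\Theta(m)}$ for i = 2, 3, 4.*

PROOF. Theorem 1 gives the upper bounds. For (a), fix B and apply Theorem 2 with $q=\lfloor(m-2)/B\rfloor$. Since $L\ge2^B/(B+1)$,

$$\liminf \frac{\log_2W_i}{m}\ge1-\frac{\log_2(4B+4)}B,$$

and B is arbitrary. Part (b) follows from Theorem 4. For (c), take B = 4, $q=\lfloor m/24\rfloor$ and 24q columns in Theorem 2, and take $d=\lfloor m/32\rfloor$ and 32d columns in Theorem 4. □

Similarly, Theorem 3 with n = 32d gives $2^{n/32}$ iterations for 2-means.

## 4. THE CONSTRUCTIONS

### 4.1 Intuition and Plan

A **threshold system** in $\mathbb R^d$ is a finite list of *gates* $(a_j,b_j)$, with $a_j\in\mathbb Z^d$ and $b_j\in\mathbb Z+\frac12$. Gate j is *on* at x if $\langle a_j,x\rangle>b_j$. There are no ties at integer points. Let S(x) be the set of gates that are on, and define

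$$F(x)=\sum_{j\in S(x)}a_j,\qquad f=\sum_ja_j,\qquad A=1+\sum_j\|a_j\|_1 .$$

Every subset sum of the $a_j$ has $\ell_1$ norm at most A − 1.

**Step 1:** Build systems with long orbits under $x\mapsto F(x)$ and under $x\mapsto\operatorname{sign}F(x)$. Both are recursive. A new group of heavy gates waits for the old system to finish, resets it, and releases it, R times over.

**Step 2:** Turn the gates into data vectors. Add further vectors that supply the thresholds and send almost every balanced start to the beginning of the orbit.

**Step 3:** Apply Lemmas 1 and 2.

Congruences below are modulo 3. When new coordinates are added, the old gates are padded with zeros.

### 4.2 Two Counters

In the first counter, all R repetitions share one new coordinate.

**Lemma 3** *For all d ≥ 0 and R ≥ 1, there is a system of 3Rd gates in $\mathbb R^d$ such that:*

*(i) $a_j\ne0$, $\langle\mathbf 1,a_j\rangle\ge\|a_j\|_1/3$ and $b_j\ge-\frac12$ for every j;*

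*(ii) F(f) = f, and the orbit $x_0=0$, $x_{t+1}=F(x_t)$ first reaches f at time $T=3(R+1)^d-3$.*

PROOF. For d = 0 take the empty system. Given a system in $\mathbb R^d$, put P = 3A and K = 2(P+1)(d+1) + 1. By (i), every subset sum x has two properties:

$$\langle\mathbf 1,x\rangle\ge\langle\mathbf 1,f\rangle\iff x=f,\qquad\qquad F(x-P\mathbf 1)=0. \tag{4.1}$$

The second holds because $\langle a_j,x-P\mathbf 1\rangle\le(A-1)\|a_j\|_1-A\|a_j\|_1\le-1<b_j$.

Add one coordinate and gates i = 1, …, 3R with vectors $(u_i,K)$, as follows.

| | $u_i$ | threshold |
|---|---|---|
| i ≡ 1 (detect) | $\mathbf 1$ | $K^2(i-1)+\langle\mathbf 1,f\rangle-\frac12$ |
| i ≡ 2 (reset) | $-(P+1)\mathbf 1$ | $K^2(i-\frac32)$ |
| i ≡ 0 (release) | $P\mathbf 1$ | $K^2(i-\frac32)$ |

The thresholds are half-integers because K is odd, and they are at least $-\frac12$. The rest of (i) persists because $\|u_i\|_1\le K/2$. The partial sum $U_s=u_1+\dots+u_s$ equals $0$, $\mathbf 1$ or $-P\mathbf 1$ for s ≡ 0, 1 or 2.

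Consider a state (x, Ks) in which x is an old subset sum plus $U_s$. Then $|\langle\mathbf 1,x\rangle|\le P(d+1)$. It follows that $|\langle u_i,x\rangle|<K^2/2$ and $|\langle\mathbf 1,x-f\rangle+\frac12|<K^2$.

Comparing $\langle u_i,x\rangle+K^2s$ with the thresholds, we see that the new gates i ≤ s are on and the new gates i ≥ s + 2 are off. Gate s + 1, if it exists, is on unless s ≡ 0 and x ≠ f, by (4.1). Thus the next state is $(F(x)+U_{s'},Ks')$, where s′ = s + 1 if that gate is on and s′ = s otherwise.

Starting from (0, Ks) with s ≡ 0, the old system therefore runs undisturbed and reaches (f, Ks) after T steps. If s < 3R, the next three states are

$$(f+\mathbf 1,\ K(s+1)),\qquad (F(f+\mathbf 1)-P\mathbf 1,\ K(s+2)),\qquad (0,\ K(s+3)),$$

where the last uses (4.1). If s = 3R, the state (f, 3RK) is the sum of all gate vectors, and it is fixed. It is first reached at time T′ = R(T+3) + T. So T′ + 3 = (R+1)(T+3), which proves (ii). □

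In the second counter, the repetitions are counted by the balanced words on B new coordinates.

**Lemma 4** *Let B ≥ 4 be even, R ≥ 1 and $3R+2\le\binom B{B/2}$. For every q ≥ 0, there are a system of (3R+1)q gates in dimension d = Bq and distinct balanced vectors $x_0,\dots,x_T\in\{\pm1\}^d$, with $T=3(R+1)^q-3$, such that*

$$\operatorname{sign}F(x_t)=x_{t+1}\quad(t<T),\qquad \operatorname{sign}F(x_T)=x_T .$$

PROOF. The balanced words in $\{\pm1\}^B$ can be listed so that consecutive words differ in exactly two positions. This is the revolving-door order [16]. Let $w_0,\dots,w_{3R+1}$ begin this list, and put $e_i=w_i+2w_{i+1}$. The entries of $e_i$ have absolute value 1 or 3, and $\operatorname{sign}e_i=w_{i+1}$. Distinct balanced words have inner product at most B − 4, with equality for consecutive words. Hence

$$\langle e_i,w_{i+1}\rangle=3B-4,\quad \langle e_i,w_i\rangle=3B-8,\quad \langle e_i,w_s\rangle\le3B-12\ \ (s\ne i,i+1). \tag{4.2}$$

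For q = 0 take the empty system. Given a system in $\mathbb R^d$, put P = A + 1 and K = Pd + 1. Add B coordinates and gates i = 0, …, 3R with vectors $(u_i,\,K4^ie_i)$, as follows.

| | $u_i$ | threshold |
|---|---|---|
| i ≡ 1 (detect) | $x_T$ | $K4^i(3B-8)+d-\frac12$ |
| i ≡ 2 (reset) | $Px_0$ | $K4^i(3B-10)+\frac12$ |
| i ≡ 0 (release) | $0$ | $K4^i(3B-10)+\frac12$ |

Consider a state $(x,w_s)$ with $x\in\{\pm1\}^d$ and 1 ≤ s ≤ 3R + 1. Since $|\langle u_i,x\rangle|<K$, (4.2) shows that new gate s − 1 is on and that all new gates other than s − 1 and s are off. Gate s, if it exists, is on unless s ≡ 1 and $x\ne x_T$.

If gate s is off, the new coordinates become $\operatorname{sign}e_{s-1}=w_s$. If it is on, they become $\operatorname{sign}(e_{s-1}+4e_s)=w_{s+1}$.

Start at $(x_0,w_s)$ with s ≡ 1. Since $u_{s-1}=0$, the old system runs undisturbed and reaches $(x_T,w_s)$ after T steps. If s = 3R + 1, this state is fixed. Otherwise, in the next three steps the old coordinates receive

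$$F(x_T)+x_T,\qquad F(x_T)+x_T+Px_0,\qquad F(x_0)+Px_0 .$$

As P > A, the next three states are $(x_T,w_{s+1})$, $(x_0,w_{s+2})$ and $(x_0,w_{s+3})$.

The orbit of $(x_0,w_1)$ therefore consists of distinct balanced vectors and reaches a fixed point at time T′ = R(T+3) + T. Again T′ + 3 = (R+1)(T+3). □

In Lemma 3, each level increases log A by $O(\log(R(d+2)))$. In Lemma 4, it increases log A by $O(R+\log(B+d))$. The thresholds are polynomially bounded in A. So all the numbers have polynomial bit length.

### 4.3 Launching a Counter

Fix a system with J gates, a vector $p\in\mathbb Z^d$, and an even n ≥ 4J + 4. Put M = n/2 − J − 1, so that M ≥ n/4. For positive parameters H, Λ and κ, let X be the (d+1) × n matrix with these columns:

- a positive and a negative copy $\pm(a_j,-\kappa b_j)$ of each gate;
- one *leader* $(f+Hp,\ \Lambda)$;
- M *followers*, each equal to $(-Hp,\ \Lambda)/M$;
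- M + 1 *counterweights*, each equal to $-(f,\ 2\Lambda)/(M+1)$.

The columns sum to zero. For a set S of gates, let $\gamma^S$ be +1 on the leader, the followers, the positive copies of gates in S and the negative copies of gates outside S. Let it be −1 elsewhere. Every $\gamma^S$ is balanced.

Call a balanced γ **typical** if its average α over the followers and its average β over the counterweights satisfy |α|, |β| ≤ 1/4. In a typical clustering, the leader pushes in the direction p. In $\gamma^S$, the followers cancel that push exactly.

**Lemma 5** *Almost every balanced γ is typical. For every S, and every typical γ that labels the leader +1,*

$$X\gamma^S=\Big(4\sum_{j\in S}a_j,\ \ 4\Lambda+O(\kappa)\Big), \tag{4.3}$$

$$X\gamma=\big(\lambda Hp+O(1),\ \ \lambda'\Lambda+O(\kappa)\big),\qquad \lambda,\lambda'\in[\tfrac14,\tfrac74]. \tag{4.4}$$

*The implied constants depend only on the system.*

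PROOF. Hoeffding's inequality for sampling without replacement [11] bounds the atypical fraction by $2e^{-M/32}+2e^{-(M+1)/32}\le4e^{-n/128}$.

In (4.3), the gate columns contribute $(4\sum_{j\in S}a_j-2f,\ O(\kappa))$ and the other columns contribute (2f, 4Λ). Summing in the same way gives (4.4), with λ = 1 − α and λ′ = 1 + α − 2β. □

### 4.4 Proofs of the Lower Bounds

We first treat squared Euclidean distance. Steps without ties commute with renaming the clusters, so we may assume that the initial γ labels the leader +1. We always choose H sufficiently large, and then Λ sufficiently large in terms of H.

PROOF OF THEOREM 2. Use Lemma 4 with $R=\lfloor(L-2)/3\rfloor$. Then R + 1 ≥ L/4 and 4J + 4 ≤ 4Lq ≤ n. Take κ = 1 and $p_u=2^u(x_0)_u$. Define a linear map from $\mathbb R^{d+1}$ to $\mathbb R^{d+2}$ by

$$G(w,b)=\Big(w,\ \frac{b-\langle\mathbf 1,w\rangle}2,\ \frac{-b-\langle\mathbf 1,w\rangle}2\Big),$$

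and let Z = GX. All row and column sums of Z vanish. By Example 1, Lemma 1(ii) therefore applies to both $\mathcal C_2$ and $\mathcal C_3$.

Write $\bar x=(x,1,-1)$. Each $\bar x_t$ is balanced, and $\langle\bar x,G(w,b)\rangle=\langle x,w\rangle+b$. For large Λ, this identity and (4.3) give

$$\operatorname{sign}(Z^\top\bar x_t)=\gamma^{S(x_t)},\qquad \operatorname{sign}(Z\gamma^{S(x_t)})=\bar x_{t+1}, \tag{4.5}$$

where $x_{T+1}=x_T$. For typical γ, (4.4) gives $\operatorname{sign}(Z\gamma)=\bar x_0$.

It remains to check that $\tau=\rho^\top Z\gamma\neq0$ at the start. Write Xγ = (w, b). If the last two entries of ρ differ, then $\tau=\sum_{u\le d}\rho_uw_u\pm b$, which is nonzero for large Λ. If both equal g, then

$$\tau=-2g\sum_{u:\,\rho_u=-g}w_u .$$

The index set is nonempty because ρ is balanced. A nonempty signed sum of distinct powers of two is a nonzero integer, so (4.4) gives τ ≠ 0 for large H.

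By Lemma 1(ii) and (4.5), the run visits the row clusterings $\bar x_0,\dots,\bar x_T$, up to the names of the clusters. These are distinct partitions, and $T+1\ge(R+1)^q\ge(L/4)^q$. □

PROOF OF THEOREM 3. Use Lemma 3 with $R=\lfloor(n-4)/(12d)\rfloor\ge1$. Then n ≥ 4J + 4 and R + 1 ≥ n/(16d). Take $p=-\mathbf 1$ and κ = 1/Λ, and let the points be the columns of X. By Lemma 1(i), each point is assigned according to the sign of its inner product with Xγ.

In both (4.3) and (4.4), a term of order Λ² sends the leader and the followers to +1 and the counterweights to −1. The two copies of a gate receive opposite labels.

For typical γ, the positive copy of gate j has inner product

$$-\lambda H\langle\mathbf 1,a_j\rangle+O(1)<0 .$$

So the first step produces $\gamma^\emptyset$.

For $\gamma^S$, put $x=\sum_{i\in S}a_i$. The positive copy of gate j now has inner product

$$4(\langle a_j,x\rangle-b_j)+O(\Lambda^{-2}).$$

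The first term has absolute value at least 2, so the next clustering is $\gamma^{S(x)}$. The sums associated with the successive clusterings are therefore $x_0,\dots,x_T$. They are distinct by Lemma 3(ii), and $T+1\ge(R+1)^d$. □

PROOF OF THEOREM 4. Take X from the previous proof. Let G now be a linear isometry from $\mathbb R^{d+1}$ onto the zero-sum hyperplane of $\mathbb R^{d+2}$. Form Z by appending to GX one special row Qr, where r = (1, 2, …, n) and Q is large in terms of X.

We claim that a row step isolates the special row whenever γ is balanced and both row clusters are nonempty. Put $\tilde r=r(I-\Pi_\gamma)$. Each column cluster contains two different entries of r, so $\|\tilde r\|\ge\frac12$. In $Z(I-\Pi_\gamma)$, the special row is $Q\tilde r$ and all other rows stay bounded as Q grows.

If the cluster of the special row has size s, its centre is $Q\tilde r/s+O(1)$, while the other centre is O(1). Every ordinary row therefore chooses the other centre. The special row is at distance $(1-1/s)Q\|\tilde r\|+O(1)$ from its own centre and $Q\|\tilde r\|+O(1)$ from the other, so it stays. This proves the claim, with margin at least 1 for large Q.

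Once the special row is isolated, $(I-\Pi_\rho)Z$ is GX with a zero row appended. By Example 1, the column steps are then exactly the Lloyd steps of Theorem 3. They keep γ balanced, so the special row remains isolated throughout. □

*Bit length and regular divergences.* In each proof, H, Λ and Q can be taken to be integers bounded by a polynomial in n and the magnitudes of the numbers chosen before them. So they have polynomial bit length. Every comparison above is strict. Apart from the row steps in Theorem 4, which have margin at least 1, the costs compared are rationals of polynomial bit length. All margins are therefore at least $2^{-\mathrm{poly}(n)}$, uniformly over the starts considered.

The isometry in Theorem 4 may be irrational. Euclidean costs are quadratic forms in Z with polynomially bounded coefficients, so rounding Z to polynomially many bits preserves half of every margin. Lemma 2, with a single $\eta=2^{-\mathrm{poly}(n)}$, now gives Theorems 2–4 for every regular φ. □

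The outline in [4] allows row and column steps in any order. This freedom does not help once the first row step has been taken. In Theorem 2, repeating a step changes nothing, and in Theorem 4, later row steps change nothing.

## 5. AN EXAMPLE

Take R = 1 in Lemma 3. The first level has three gates, each with vector 9, and thresholds −1/2, 81/2 and 243/2. Its orbit is 0, 9, 18, 27.

At the second level P = 84 and K = 341. The new gate vectors are (1, 341), (−85, 341) and (84, 341), and the orbit is

$$(0,0),\ (9,0),\ (18,0),\ (27,0),\ (28,341),\ (-57,682),$$
$$(0,1023),\ (9,1023),\ (18,1023),\ (27,1023).$$

The first coordinate completes its run, is pushed below all its thresholds, and starts again. Each further repetition costs three gates and no new dimension. This is why the exponent in Theorem 3 is within one of the dimension.

## 6. RELATED WORK

Our results touch three areas: co-clustering, the running time of k-means, and threshold networks.

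The framework, its constraint sets and the termination argument are due to Banerjee et al. [4, 5]. Later work gave approximation guarantees for a different algorithm, which clusters rows and columns separately [1, 13, 18]. Those results do not bound the number of alternating steps.

For k-means, Inaba, Katoh and Imai [12] bounded the number of Voronoi partitions by $n^{O(kD)}$, and Theorem 1 is an argument of the same kind. Har-Peled and Sadri [10] gave an Ω(n) lower bound for two clusters on the line. Arthur and Vassilvitskii [3] used reset gadgets to obtain $2^{\Omega(\sqrt n)}$ iterations, and they also treated random initial centres. Vattani [19] obtained $2^{\Omega(n)}$ in the plane. Both of these superpolynomial bounds need a growing number of clusters. Manthey and Röglin [15] transferred such bounds to Bregman divergences.

Manthey, Morawietz, van Rhijn and Sommer [14] proved PLS-completeness and exponential running times for two clusters under single-point moves. Their result does not give a bound for Lloyd's algorithm, which moves points simultaneously and can stop while an improving single-point move remains.

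Exponential transients in symmetric threshold networks go back to Goles and Olivos; see Goles and Martínez [8] and Haken and Luby [9]. The pattern of detecting, resetting and releasing a smaller counter comes from this literature, and Orponen [17] used such counters as clocks. What we add is the realization by Gram matrices with arbitrarily many repetitions per dimension, the counter that stores almost one bit per row, and the launching construction.

## 7. DISCUSSION

There are three conclusions. First, two clusters on each side already allow exponentially many iterations under $\mathcal C_2$, $\mathcal C_3$ and $\mathcal C_4$, for every regular divergence and from a random balanced start. Second, for the standard divergences and in the ranges of Corollary 1(a) and (b), counting halfspace labelings gives the correct leading term in the exponent. No potential-function argument can do substantially better there. Third, preserving more statistics has a cost that the work per iteration does not show: on wide matrices, the worst case for $\mathcal C_4$ is far larger than for $\mathcal C_2$ and $\mathcal C_3$.

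Our instances use entries at very different scales and rely on exact balance. They give no lower bound for stopping at a fixed tolerance or for randomly perturbed data, where k-means is known to be polynomial [2]. Nor do they cover seeding rules such as k-means++ [6]. We leave open the base of the exponential for square matrices, the remaining factor n for 2-means in fixed dimension, and the dependence of the exponents on larger k and l.
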